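# Randomized Compensation of Additive Sensor Faults for Revolute Manipulators with No Healthy Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies prescribed-performance tracking for a fully actuated, rigid, serial revolute arm whose position sensors are all faulty. The faults are additive and Lipschitz in time, and no bound on their size or rate is known. We construct a randomized controller that reads only the faulty base encoder. With any prescribed probability below one, it keeps the true error of every other joint inside a prescribed funnel for all time, with bounded torque and velocity. The base error exceeds the funnel by at most the largest fault that its encoder has had so far.

The arm must satisfy two nondegeneracy conditions, which we prove necessary. Its inertia matrix may be unknown within a compact family that determines the joint offsets. We assume known bounds on the initial state and on gravity, friction and disturbances, no preset torque limit, and faults that do not depend on the controller's random draws. We also prove that, for narrow funnels, no deterministic controller achieves this objective, even if it reads every encoder.

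## 1. Introduction

An additive sensor fault separates the position that a robot reports from the position that it has. Feedback can then make the reported error small while the true error is large. Funnel control [2] and prescribed performance control [3] confine the error to a bound chosen in advance, and recent designs for Euler–Lagrange systems need no velocity measurement [4]. However, their guarantees concern the true error only when the position measurement can be trusted.

The usual remedy is redundancy. In [5], failed encoders are replaced by accelerometers and torque sensors. In [6], the state of a linear system is recovered under arbitrary sensor attacks, which requires that fewer than half of the sensors be attacked. In [7], redundant sensors are used in the same way for nonlinear systems.

A second remedy is excitation. In [8], a fast probing signal creates additional virtual measurements from an existing sensor. In [9] and [10], a private random input exposes malicious sensors of a linear plant, even when all sensors are malicious. These watermarking results allow stronger adversaries than we do. They guarantee detection, but they do not maintain tracking after detection.

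In [1], Ebrahimi et al. ask for prescribed performance of a manipulator under faults whose value and rate have unknown bounds. One of their simulations corrupts every encoder. Their analysis assumes an exact model and certain matrix inequalities, and their funnel constrains the *estimated* tracking error. This leaves open whether the *true* error can be prescribed when no sensor is healthy and no fault bound is known.

The objective of this paper is to answer that question for serial revolute arms subject to disturbances with a known bound. Under the assumptions of Section 2, the contributions are:

1. A randomized controller that uses one faulty encoder and prescribes the true error of all joints except the base (Theorem 1). One failure probability covers the whole infinite horizon.
2. A proof that randomization and the conditions on the arm are necessary for narrow funnels (Theorem 2). For a known arm, this characterizes solvability exactly.
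3. A proof that, for every arm satisfying these conditions, the base response determines the inertia matrix around the current configuration and the velocity. This holds even when the response is known only up to an arbitrary input-independent signal (Proposition 1).
4. Finite families of probing torques such that a fault which can mislead the observer under one probe is detected under every other probe (Lemmas 1 and 2).

The property in item 4 is modeled on the algebraic manipulation detection codes of [11], and we obtain it from Sussmann's universal inputs [12]. Alternating between observation and steering follows [13]. Retuning a controller when a test fails is familiar from switching adaptive control [14]. Appendix B uses the bracket calculus of gradient and mechanical systems [15, 16] and the viewpoint of Riemannian submersions [17].

**Notation.** The maximum norm of a vector is $|\cdot|$, and the supremum norm of a function is $\|\cdot\|$, taken entrywise for matrices. The standard basis is $e_1,\dots,e_n$, the derivative in a constant direction $v$ is $\partial_v$, and $s_+=\max\{s,0\}$. The map $\operatorname{sat}_\rho$ clips each component to $[-\rho,\rho]$.

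## 2. Problem Overview

Consider an arm with $n\ge2$ revolute joints, numbered from the base:

$$M(q)\big(\ddot q+\Gamma_q(\dot q,\dot q)\big)=\tau+w,\qquad y_f=q+f(t).\tag{1}$$

Here $\Gamma_q$ is the symmetric bilinear Christoffel form of $M$, so that $M\Gamma_q(\dot q,\dot q)$ is the Coriolis and centrifugal torque. For constant vectors $u,v,\bar v$,

$$\partial_u(v^TM\bar v)=\Gamma(u,v)^TM\bar v+v^TM\,\Gamma(u,\bar v).\tag{2}$$

By an *inertia matrix* we mean a symmetric positive definite $M(q)$ with two properties:

- **(M1)** $M$ is a trigonometric polynomial of degree at most two in each angle.
- **(M2)** $M_{jk}$ does not depend on $q_l$ when $l\le\min\{j,k\}$.

Every rigid serial revolute arm has these properties. Indeed, $M_{jk}=\int\partial_jX\cdot\partial_kX\,dm$, where the position $X$ of a material point has degree at most one in each angle. Turning a joint $l\le\min\{j,k\}$ rotates both factors together. In particular, $M$ is independent of $q_1$.

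The signal $w$ collects gravity, friction, additive actuator faults and disturbances. It satisfies

$$|w|\le\delta(1+|\dot q|)\tag{3}$$

with $\delta>0$ known. It may depend on the whole past of the closed loop, including the controller's random draws, but not on future draws.

The fault $f:[0,\infty)\to\mathbb R^n$ is any Lipschitz function, fixed independently of the draws. Its Lipschitz constant $F_d$ is unknown, and $f$ need not be bounded. This class contains the faults assumed in [1], for every fault distribution matrix.

We call $M$ **regular** if:

- **(R1)** $\partial_vM\equiv0$ only for $v\in\mathbb Re_1$.
- **(R2)** $\Gamma_q(e_1,\cdot)\ne0$ for some $q$.

**Remark 1:** *An arm is regular whenever turning joint $j+1$ can change the moment of inertia about axis $j$, that is,*

$$\partial_{j+1}M_{jj}\not\equiv0,\qquad j=1,\dots,n-1.\tag{4}$$

*If $v\notin\mathbb Re_1$ has last nonzero entry $v_{j+1}$, then (M2) gives $\partial_vM_{jj}=v_{j+1}\partial_{j+1}M_{jj}$. This proves (R1). Condition (R2) follows from $\partial_2M_{11}=2e_1^TM\Gamma(e_1,e_2)$.*

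The controller knows only a set $\mathcal M$ that contains $M$. A change of model must not be able to imitate a change of joint angles. With $Q_r=\{a\in\mathbb R^n:a_1=0,\ |a|\le r\}$, the condition is:

- **(S$_r$)** If $M,\bar M\in\mathcal M$, $a,\bar a\in Q_r$ and $M(a+\cdot)=\bar M(\bar a+\cdot)$, then $a=\bar a$.

Let $q_d$ be a reference with Lipschitz constant $L$, and put $\tilde q=q-q_d$. Fix positive numbers $r_0,v_0,t_*,\varepsilon$, a risk $\alpha\in(0,1)$, and the performance function

$$\mu(t)=r_0(1-t/t_*)_++\varepsilon .$$

Any continuous funnel that starts above $r_0$ and has positive infimum lies above $\mu$ when $t_*$ and $\varepsilon$ are small. This covers the exponential funnels of [1].

A controller computes $\tau$ causally from $y_f$ and from private random draws. It **meets the specification** if the following holds for every $M\in\mathcal M$, every initial state with $|\tilde q(0)|\le r_0$ and $|\dot q(0)|\le v_0$, and every admissible $w$ and $f$. With probability at least $1-\alpha$, the motion exists on $[0,\infty)$, the signals $\tau$ and $\dot q$ are bounded, and

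$$|\tilde q_j(t)|\le\mu(t)\qquad\text{for all }t\ge0,\quad j=2,\dots,n.\tag{5}$$

**Theorem 1.** *Let $\mathcal M$ be a compact set of regular inertia matrices that satisfies (S$_r$) for some $r>r_0$. For all $q_d,v_0,\delta,t_*,\varepsilon,\alpha$ as above, there is a controller that reads only $y_{f,1}=q_1+f_1$ and meets the specification. On the same event of probability at least $1-\alpha$,*

$$|\tilde q_1(t)|\le\mu(t)+\sup_{s\le t}|f_1(s)|\qquad\text{for all }t\ge0,\tag{6}$$

*and the bounds on $\tau$ and $\dot q$ depend only on the design data and $F_d$.*

**Theorem 2.** *Let $\mathcal M$ be any nonempty set of inertia matrices. Let $q_d=0$, $r_0,v_0,\delta,t_*>0$ and $\alpha<1/2$. For all sufficiently small $\varepsilon$, the following hold even if all $n$ encoders are read and only bounded faults are admitted.*

*(a) No deterministic controller meets the specification.*

*(b) If (S$_{r_0}$) fails, or some $M\in\mathcal M$ is not regular, then no controller meets it.*

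**Corollary 1.** *For a known arm $\mathcal M=\{M\}$ and $0<r_0<\pi/(2n)$, the specification can be met for all choices of the remaining data if and only if $M$ is regular.*

*Proof.* By the two theorems, it suffices to check (S$_r$) for regular $M$ and $r=\pi/(2n)$. If $M(a+\cdot)=M(\bar a+\cdot)$, then $\kappa\cdot(a-\bar a)\in2\pi\mathbb Z$ for each frequency $\kappa$ of $M$. By (M1), this number has modulus at most $4r(n-1)<2\pi$, so it is zero. Thus $\partial_{a-\bar a}M\equiv0$, and (R1) gives $a=\bar a$. ∎

**Remark 2:** *The fault term in (6) cannot be dropped. For a constant $s$, the pairs $(q,f)$ and $(q+se_1,f-se_1)$ satisfy (1) with the same torque and the same readings.*

## 3. Observer Design

Throughout Sections 3 and 4, the hypotheses of Theorem 1 hold. The observer applies a short probing torque and compares the reading of the base encoder with the responses that the model allows.

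### 3.1. Response of the Base Joint

Choose a starting time $t_0$ and a time scale $T\le1$, and set

$$x(s)=q(t_0+Ts)-q(t_0),\qquad N=M(q(t_0)+\cdot),\qquad v=T\dot q(t_0).$$

With $\tau(t_0+Ts)=T^{-2}u(s)$, equation (1) becomes

$$N(x)\big(x''+\Gamma^N_x(x',x')\big)=u+\omega,\qquad x(0)=0,\quad x'(0)=v,\tag{7}$$

where $|\omega|\le\delta T(1+|x'|)$. We call $z=(N,v)$ the *state*. It contains both the unknown model and the unknown configuration.

Let $\mathcal N$ be the set of all translates of members of $\mathcal M$, which is compact by periodicity. Put

$$\mathcal Z=\mathcal N\times\{|v|\le1\},\qquad \operatorname{dist}(z,\bar z)=\max\{\|N-\bar N\|,|v-\bar v|\}.$$

Let $Y_u(z)\in C[0,1]$ be the component $x_1$ of the solution of (7) with $\omega=0$.

**Proposition 1.** *Let $z=(N,v)$ and $\bar z=(\bar N,\bar v)$, where $N$ and $\bar N$ are regular inertia matrices. If $Y_u(z)-Y_u(\bar z)$ is the same function for all bounded inputs $u$, then $z=\bar z$.*

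The proof is given in Appendix B.

### 3.2. Probing Torques

For inputs $u_1,\dots,u_K$, we write $Y_k=Y_{u_k}$.

**Lemma 1.** *Let $K\ge2$ and $\nu,\theta>0$. There are smooth inputs $u_1,\dots,u_K$ on $[0,1]$ with $\|u_k\|\le\nu$, and a number $\eta>0$, such that*

$$\big\|[Y_j(z_1)-Y_j(z_2)]-[Y_k(z_3)-Y_k(z_4)]\big\|>4\eta\tag{8}$$

*whenever $j\ne k$, $z_1,\dots,z_4\in\mathcal Z$ and $\operatorname{dist}(z_1,z_2)\ge\theta$.*

*Proof.* For each pair $j\ne k$, form an auxiliary system with input $(u_1,\dots,u_K)$. It consists of two undisturbed arms, one driven by $u_j$ and the other by $u_k$. Its output is the sum of their base angles. Treat the coefficients of the two inertia matrices as constant states, ranging over the open set where both matrices are positive definite. This system is analytic, and its solutions exist on $[0,1]$ by the energy balance.

By Lemma 3 (Appendix A), its universal inputs form a residual set. The intersection of these sets over all pairs is dense, so it contains a tuple with $\|u_k\|\le\nu$ for every $k$.

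Suppose that the left side of (8) vanishes for this tuple. Then

$$Y_j(z_1)+Y_k(z_4)=Y_j(z_2)+Y_k(z_3).$$

By universality, the same equality holds for all inputs. Keeping the input of the second arm fixed, we see that $Y_u(z_1)-Y_u(z_2)$ is independent of $u$. Proposition 1 gives $z_1=z_2$.

Thus the left side of (8) is continuous and positive on the compact set where $\operatorname{dist}(z_1,z_2)\ge\theta$. This gives $\eta$. ∎

### 3.3. Fault Detection Test

By compactness, fix a finite list in $\mathcal Z$ such that each $z\in\mathcal Z$ has a listed $\hat z$ with $\|Y_k(z)-Y_k(\hat z)\|\le\eta/4$ for all $k$. While probe $k$ is applied, the observer records

$$y(s)=y_{f,1}(t_0+Ts)-y_{f,1}(t_0)=x_1(s)+\phi(s),\qquad 0\le s\le1,$$

where $\phi(s)=f_1(t_0+Ts)-f_1(t_0)$. It **accepts** the first listed $\hat z$ with $\|y-Y_k(\hat z)\|\le\eta$. If there is none, it raises an **alarm**. An acceptance is *accurate* if $\operatorname{dist}(z,\hat z)<\theta$.

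We call $\phi$ **$j$-deceptive** if

$$\|\phi-[Y_j(z_1)-Y_j(z_2)]\|\le2\eta$$

for some $z_1,z_2\in\mathcal Z$ with $\operatorname{dist}(z_1,z_2)\ge\theta$. This is a property of the fault alone. It depends neither on the true state nor on the probe that is applied.

**Lemma 2.** *Suppose that probe $k$ is applied, that the true state $z$ lies in $\mathcal Z$, and that $\|x_1-Y_k(z)\|\le\eta/4$.*

*(i) If $\phi$ is not $k$-deceptive, any acceptance is accurate.*

*(ii) If $\phi$ is $j$-deceptive for some $j\ne k$, an alarm is raised.*

*(iii) If $\|\phi\|\le\eta/2$, the outcome is an accurate acceptance.*

*Proof.* Acceptance of $\hat z$ implies

$$\|\phi-[Y_k(\hat z)-Y_k(z)]\|\le5\eta/4.$$

This proves (i). Together with (8), it also proves (ii). If $\|\phi\|\le\eta/2$, the listed state that approximates $z$ passes the test. Moreover, (8) with $z_3=z_4$ shows that $\phi$ is not deceptive for any index, so (i) applies. ∎

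**Remark 3:** *Part (ii) is what makes an infinite horizon possible. The test is repeated infinitely often, so a small error probability per test would not be enough. Here, a fault that has any chance of misleading the observer is detected with probability at least $1-1/K$.*

## 4. Controller Design

The controller works in cycles and keeps an integer level $\ell\ge1$. Each alarm raises the level. A higher level uses more probes, smaller motions and a shorter time scale.

### 4.1. Performance Prescription

Choose $U\ge1$ such that

$$|N(x)(\bar v+\Gamma^N_x(v,v))|\le U\qquad\text{for }N\in\mathcal N,\ x\in\mathbb R^n,\ |v|,|\bar v|\le1.$$

Let $c\ge1$ be the corresponding constant of Lemma 4 (Appendix A). Put $\lambda=r_0/t_*$ and

$$\rho=\min\Big\{\frac1{16},\frac\varepsilon4,\frac{r-r_0}2\Big\},\qquad \rho_\ell=2^{-\ell}\rho,\qquad \nu_\ell=\frac{\rho_\ell}{8c},\qquad K_\ell=\Big\lceil\frac{2^\ell}{\alpha}\Big\rceil .$$

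By (S$_r$) and compactness, there is $\theta_\ell\in(0,\nu_\ell/(2c)]$ such that, for $M,\bar M\in\mathcal M$ and $a,\bar a\in Q_r$,

$$\|M(a+\cdot)-\bar M(\bar a+\cdot)\|\le2\theta_\ell\quad\Longrightarrow\quad|a-\bar a|\le\rho_\ell.\tag{9}$$

Apply Lemma 1 with $K_\ell,\nu_\ell,\theta_\ell$ to obtain the probes, the threshold $\eta_\ell$ and the test of level $\ell$. Finally, set $T_0=1/\max\{1,v_0\}$ and choose $T_\ell>0$ recursively so that

$$T_\ell\le\nu_\ell T_{\ell-1},\qquad \delta T_\ell\le\min\Big\{\theta_\ell,\frac{\eta_\ell}{4c}\Big\},\qquad \ell T_\ell\le\frac{\eta_\ell}2,\qquad(\lambda+L)T_\ell\le\frac{\rho_\ell}4.\tag{10}$$

None of these choices involves the fault.

### 4.2. Control Law

The first cycle starts at $t_0=0$ with $\ell=1$. A cycle of level $\ell$ uses $T=T_\ell$ and proceeds as follows.

1. **Probe.** Draw $k$ uniformly from $\{1,\dots,K_\ell\}$, independently of the past. Apply $u=u_k$ for $0\le s\le1$ and run the test.

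2. **Alarm.** If there is an alarm, start a cycle of level $\ell+1$ at time $t_0+T$.

3. **Estimate.** Otherwise, let $\hat z=(\hat N,\hat v)$ be the accepted state. Choose $(\hat M,\hat a)\in\mathcal M\times Q_r$ minimizing $\|\hat M(q_d(t_0)+\hat a+\cdot)-\hat N\|$. Set
$$\hat e=\hat a+\big(y_{f,1}(t_0)-q_{d,1}(t_0)\big)e_1,\qquad\Delta=-\operatorname{sat}_{\rho_\ell}(\hat e).$$

4. **Steer.** Let $\hat x$ be the undisturbed solution of (7) on $[0,1]$ for $\hat z$ and $u_k$. Extend it to $[1,2]$ by
$$\hat x(1+s)=\Delta+(1-3s^2+2s^3)\big(\hat x(1)-\Delta\big)+s(1-s)^2\hat x'(1).\tag{11}$$
On $[1,2]$, apply $u=\hat N(\hat x)\big(\hat x''+\Gamma^{\hat N}_{\hat x}(\hat x',\hat x')\big)$. Then start another cycle of level $\ell$ at time $t_0+2T$.

### 4.3. Stability Analysis

We now prove Theorem 1.

**The exceptional event.** Call a cycle *critical* if its fault increment $\phi$ is $j$-deceptive for some $j$. Call the least such $j$ its index. The starting time and level of a cycle are determined before its draw, and $f$ is fixed. Hence criticality and the index are also determined before the draw.

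Let $\mathcal B_\ell$ be the event that level $\ell$ has a critical cycle and that the first such cycle draws its own index. Conditioning on which cycle this is gives $\Pr(\mathcal B_\ell)\le1/K_\ell$. Therefore

$$\Pr\Big(\bigcup_{\ell\ge1}\mathcal B_\ell\Big)\le\alpha.$$

From now on, we work outside this union.

**The induction.** Put $b_j(t)=(r_0-\lambda t)_+$ for $j\ge2$, and

$$b_1(t)=(r_0-\lambda t)_++\sup_{s\le t}|f_1(s)|.$$

Each $b_j$ decreases at rate at most $\lambda$. We show by induction that every cycle ends its probe with an alarm or an accurate acceptance, and that every cycle starts with

$$T_\ell|\dot q(t_0)|\le\nu_\ell,\qquad|\tilde q_j(t_0)|\le b_j(t_0)+\rho+\sum_{1\le i<\ell}\rho_i\quad(1\le j\le n).\tag{12}$$

Condition (12) holds at $t_0=0$. Suppose that it holds for the current cycle and that both assertions hold for all earlier cycles. Then $z\in\mathcal Z$. Lemma 4 and (10) give $\|x_1-Y_k(z)\|\le c\delta T\le\eta_\ell/4$, so Lemma 2 applies.

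If the cycle is not critical, any acceptance is accurate by Lemma 2(i). The first critical cycle of a level does not draw its index, so it raises an alarm by Lemma 2(ii) and ends that level. Hence there is no second critical cycle at any level. Only an alarm or an accurate acceptance can therefore occur.

Comparing $x$ with the rest solution by Lemma 4 gives

$$|x(s)|,\ |x'(s)|\le3c\nu_\ell\le\rho_\ell/2,\qquad0\le s\le1.\tag{13}$$

*After an alarm.* By (10) and (13),

$$T_{\ell+1}|\dot q(t_0+T)|\le T_{\ell+1}/T_\ell\le\nu_{\ell+1}.$$

Also, $|\tilde q_j|-b_j$ has grown by at most $\rho_\ell/2+(L+\lambda)T\le\rho_\ell$. Thus (12) holds for the next cycle, whose level is $\ell+1$.

*After an accurate acceptance.* Let $a=(0,\tilde q_2(t_0),\dots,\tilde q_n(t_0))$. By (12), $|a|\le r_0+2\rho\le r$. Since $N=M(q_d(t_0)+a+\cdot)$, the minimum in step 3 is at most $\theta_\ell$. The triangle inequality and (9) give $|\hat a-a|\le\rho_\ell$. Consequently,

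$$|\hat e_j-\tilde q_j(t_0)|\le\rho_\ell\quad(j\ge2),\qquad\hat e_1-\tilde q_1(t_0)=f_1(t_0).\tag{14}$$

Since $|\hat v|\le2\nu_\ell$, Lemma 4 gives $|\hat x|,|\hat x'|\le\rho_\ell$ on $[0,1]$. Formula (11) then gives, on $[1,2]$,

$$|\hat x|\le2\rho_\ell,\qquad|\hat x'|\le4\rho_\ell,\qquad|\hat x''|\le16\rho_\ell\le1.$$

Hence $|u|\le U$ throughout the cycle. On all of $[0,2]$, $\hat x$ is the undisturbed solution for $\hat z$ and the applied input. Lemma 4 yields

$$|x-\hat x|,\ |x'-\hat x'|\le2c\theta_\ell\le\nu_\ell.\tag{15}$$

Because $\hat x'(2)=0$, the velocity condition in (12) is restored.

For the positions, we use $\hat x(2)=\Delta$ and the scalar inequality

$$|p-\operatorname{sat}_{\rho_\ell}(p+\chi)|\le\max\{|p|-\rho_\ell,\ |\chi|\}.$$

Without saturation, the left side equals $|\chi|$. If $p+\chi>\rho_\ell$, then $-\chi<p-\rho_\ell\le|p|-\rho_\ell$. The remaining case is symmetric. With $\chi_j=\hat e_j-\tilde q_j(t_0)$, we obtain

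$$\begin{aligned}|\tilde q_j(t_0+2T)|&\le\max\{|\tilde q_j(t_0)|-\rho_\ell,\ |\chi_j|\}+\nu_\ell+2LT\\&\le\max\{|\tilde q_j(t_0)|-2\lambda T,\ |\chi_j|+\rho_\ell\}.\end{aligned}$$

The last step uses $\nu_\ell+2(L+\lambda)T\le\rho_\ell$. By (12), (14) and $2\rho_\ell\le\rho$, both entries of the maximum obey the position bound in (12) at time $t_0+2T$. This completes the induction.

**The funnel.** Within any cycle, (13) and (15) give $|x|\le3\rho_\ell$ and $|x'|\le1$. Hence

$$|\tilde q_j(t)|-b_j(t)\le2\rho+3\rho_\ell+2(L+\lambda)T\le4\rho\le\varepsilon .$$

This proves (5) and (6) on every cycle.

**Boundedness.** If $\ell\ge F_d$, then $\|\phi\|\le\ell T_\ell\le\eta_\ell/2$, and Lemma 2(iii) excludes an alarm. The level therefore never exceeds $\ell_*=\max\{1,\lceil F_d\rceil\}$. Each cycle lasts at least $T_{\ell_*}$, so the cycles cover $[0,\infty)$. Moreover,

$$|\tau|\le U/T_{\ell_*}^2,\qquad|\dot q|\le1/T_{\ell_*}.$$

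This proves Theorem 1. ∎

**Remark 4:** *If a bound on $F_d$ is known, the controller can start at a level above that bound. By Lemma 2(iii), it then succeeds surely and may always use the same probe. Randomization is thus needed only because the bound is unknown. In particular, one encoder at the base that is known to be healthy keeps all $n$ joints in the funnel deterministically.*

**Remark 5:** *The Lipschitz property was used only to bound the level. Finitely many right-continuous jumps in $f_1$ are therefore allowed as well, since each raises the bound on the level by at most one. Also, by (5), $y_{f,j}-q_{d,j}$ estimates $f_j$ to within $\mu(t)$ for $j\ge2$.*

## 5. Limits of Fault Compensation

This section proves Theorem 2. Suppose that a controller meets the specification. For $M\in\mathcal M$, the *nominal run* $(q,\tau)$ starts at rest at the origin, with $w=0$ and $f=0$.

### 5.1. Deterministic Controllers

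For a deterministic controller, the nominal $\tau$ and $\dot q$ are fixed bounded functions. Apply this $\tau$ in open loop from an arbitrary admissible initial state. Call the motion $\bar q$, and choose

$$w=\gamma(0,p_2,\dots,p_n),\qquad p=M(\bar q)\dot{\bar q},$$

with $\gamma>0$ so small that (3) holds. The energy balance shows that these motions exist for all time.

On any finite interval, the fault $f=q-\bar q$ reproduces the nominal readings, and hence the nominal torque. If it is frozen afterwards, it is bounded and Lipschitz. The specification therefore forces all these motions to satisfy

$$|\bar q_j(t)|\le\varepsilon,\qquad t\ge t_*,\quad j\ge2.\tag{16}$$

We next show that their velocities are uniformly bounded for $t\ge t_*$. Since $\dot p_1=\tau_1$, the momentum $p_1$ differs from its nominal value by a constant, so it is uniformly bounded. Hence there are $c_0\in(0,1]$ and $c_1>0$, depending only on $M$, with the following properties. If $V=|\dot{\bar q}(t)|$ exceeds a threshold common to all these motions, then:

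- $|\dot{\bar q}_j(t)|\ge c_0V$ for some $j\ge2$;
- $|\ddot{\bar q}|\le c_1V^2$ as long as $|\dot{\bar q}|\le2V$.

During the next $c_0/(2c_1V)$ units of time, the velocity changes by at most $c_0V/2$. So $\bar q_j$ moves by at least $c_0^2/(4c_1)$. For $\varepsilon<c_0^2/(8c_1)$, this contradicts (16).

Thus, for $t\ge t_*$, all the states $(\bar q,p)$ lie in one compact subset of $(\mathbb R/2\pi\mathbb Z)^n\times\mathbb R^n$. However, the initial states fill a set of positive volume, and the forced Hamiltonian vector field has divergence $(n-1)\gamma>0$. By Liouville's formula, that volume grows without bound. This contradiction proves (a).

### 5.2. Conditions on the Arm

Suppose that $M(a+\cdot)=\bar M(\bar a+\cdot)$ with $a\ne\bar a$ in $Q_{r_0}$. Start the first arm at rest at $a$ with $f=-a$. Start the second at rest at $\bar a$ with $f=-\bar a$. Take $w=0$ in both cases.

For the same random draws, the readings and torques coincide, while the positions differ by $a-\bar a$. If $2\varepsilon<|a-\bar a|$, the two success events are disjoint, which contradicts $\alpha<1/2$. A failure of (R1) produces such a pair with $\bar M=M$ and $\bar a=0$.

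Finally, suppose that (R2) fails. Since $\alpha<1/2$, there is a constant $C$ such that, with probability greater than $1/2$, the nominal run satisfies (5) and $\|\tau\|,\|\dot q\|\le C$. Take a smooth bump $\beta(t)$ of height $3\varepsilon$, and set

$$\bar q=q+\psi(t)e_1+\beta(t)e_2,\qquad f=-\psi e_1-\beta e_2.$$

Here $\psi$ is deterministic, with $\psi(0)=0$. Its rate $\dot\psi$ rises slowly from zero to a value $V$, stays there during the bump, and returns slowly to zero. The bump is placed after $t_*$. The fault is bounded and Lipschitz, and the readings are the nominal ones.

Because $\Gamma(e_1,\cdot)\equiv0$, the disturbance that produces $\bar q$ outside the bump is $\ddot\psi Me_1$. It satisfies (3) when $\ddot\psi$ is small. During the bump, on the event above, the required disturbance is bounded independently of $V$, while $|\dot{\bar q}|\ge V-C$. It therefore satisfies (3) for large $V$. On other outcomes, switch the disturbance off as soon as the nominal run exceeds the bound $C$.

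With probability greater than $1/2$, we obtain $|\bar q_2|\ge2\varepsilon$ at the top of the bump. This violates (5) and proves (b). ∎

## 6. Examples

We verify the hypotheses of Theorem 1 analytically for the two types of manipulator simulated in [1].

### 6.1. Example 1: Two-Link Planar Arm

The inertia matrix has the form

$$M(q)=\begin{pmatrix}h_1+2h_2\cos q_2&h_3+h_2\cos q_2\\h_3+h_2\cos q_2&h_3\end{pmatrix}.$$

Let $(h_1,h_2,h_3)$ range over any compact set on which $h_2>0$ and $M$ is positive definite. Condition (4) holds. The identity $h_2\cos(q_2+a_2)\equiv\bar h_2\cos(q_2+\bar a_2)$ forces $a_2-\bar a_2\in2\pi\mathbb Z$, so (S$_r$) holds for every $r<\pi$.

The elbow can therefore be kept in a prescribed funnel using only a faulty shoulder encoder, with the parameters known only to lie in this set.

### 6.2. Example 2: Three-Joint Solar Tracker

Take the model in Appendix C of [1], with its parameters in any compact set on which $M$ is positive definite and $h=m_3\ell_3L_2>0$. The parts of $M_{22}$, $M_{11}$ and $M_{13}$ that change sign under $q_3\mapsto q_3+\pi$ are, respectively,

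$$2h\cos q_3,\qquad2h\sin^2q_2\cos q_3,\qquad h\sin q_2\cos q_3.$$

The first two give (4). The first and third determine $a_3$ and $a_2$ modulo $2\pi$, so (S$_r$) holds for every $r<\pi$. Theorem 1 thus prescribes the true errors of joints 2 and 3 when all three encoders are faulty.

In this model, gravity is also independent of $q_1$. The constant base offset of Remark 2 is therefore invisible even with an exact model and no disturbance.

## 7. Conclusion

For regular revolute arms, the true errors of all joints except the base can be prescribed with high probability, with no healthy sensor and no known bound on the additive faults. One faulty base encoder is enough. For narrow funnels, both randomization and regularity are necessary.

The result establishes feasibility and does not provide a tuned design. The probes come from a genericity theorem, and the torque bound may be very large. Stuck base encoders and attackers who observe the current probe are outside the fault model. Explicit probes, torque limits, multiplicative faults and prismatic joints remain to be treated.

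## Appendix A. Mathematical Background

### A.1. Universal Inputs

**Lemma 3** (Sussmann [12]). *Consider a real-analytic control-affine system with analytic output on a connected open subset of a Euclidean space. Assume that its solutions exist on $[0,1]$ for all bounded inputs. Call an input universal if any two initial states that give the same output under it give the same output under every input. Then the universal inputs contain a countable intersection of open dense subsets of $C^\infty([0,1];\mathbb R^m)$.*

### A.2. Continuous Dependence

**Lemma 4.** *For each $U\ge1$ there is $c\ge1$ with the following property. Let $x$ solve (7) for $z\in\mathcal Z$ and $\|u\|\le U$, with $|\omega|\le\sigma(1+|x'|)$ and $\sigma\le1$. Let $\hat x$ solve (7) for $\hat z\in\mathcal Z$ and $\|\hat u\|\le U$, with $\omega=0$. Then, on any interval $[0,s_0]\subset[0,2]$ where the inputs are given,*

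$$|x-\hat x|,\ |x'-\hat x'|\le c\big(\operatorname{dist}(z,\hat z)+\|u-\hat u\|+\sigma\big).$$

*Proof.* The identity $(\tfrac12x'^TNx')'=x'^T(u+\omega)$ and Gronwall's inequality bound all velocities uniformly. The convex hull of $\mathcal N$ is a compact set of positive definite matrix functions in a finite-dimensional space. On that set, for bounded velocities and forces, the acceleration is uniformly Lipschitz in $(N,x,x',u+\omega)$. A second application of Gronwall's inequality gives the estimate. ∎

## Appendix B. Proof of Proposition 1

### B.1. Brackets

For an inertia matrix $M$, put

$$W=M^{-1},\qquad\operatorname{grad}h=W\,dh^T,\qquad\langle h,g\rangle=dh\,W\,dg^T.$$

The coordinates $q_1,\dots,q_n$ are *words*, and the bracket of two words is a *composite* word. The coordinate $q_1$ is a *base word*. So is $\langle h,g\rangle$ whenever $h$ is a word and $g$ is a base word.

Let $\mathbb K$ be the field of quotients of complex trigonometric polynomials. Composite words are analytic, periodic, independent of $q_1$, and belong to $\mathbb K$. We have

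$$W_{jk}=\langle q_j,q_k\rangle,\qquad\partial_jh=\sum_kM_{jk}\langle q_k,h\rangle.\tag{17}$$

By induction, these identities give the following fact.

**(F)** *Every entry of $M$, and each of its partial derivatives, is a polynomial in composite words and $1/\det W$.*

### B.2. The Rank Condition

**Lemma 5.** *If an inertia matrix satisfies (R1), the differentials of the base words span the cotangent space at every point.*

*Proof.* Let $V_q$ be the common kernel of these differentials at $q$.

**Step 1: constant dimension.** For a constant vector $b$, let $\varphi^s$ be the flow of $X=Wb$. If $g$ is a base word, then each $X^kg$ is a linear combination of base words. For $v\in V_q$, the analytic function $s\mapsto d(g\circ\varphi^s)_qv$ therefore has zero Taylor series at $s=0$, so it vanishes.

Hence $D\varphi^sV_q\subset V_{\varphi^s(q)}$, and reversing time gives equality. As $b$ varies, the points $\varphi^1(q)$ cover a neighborhood of $q$. Thus $\dim V_q$ is constant.

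Suppose, for a contradiction, that $V\ne0$. We work near $q=0$. Choose base words $\xi=(\xi_1,\dots,\xi_p)$ with independent differentials and $V=\ker d\xi$. Call a function *basic* if it is a function of $\xi$ alone. All base words are basic.

The fields $X_i=\operatorname{grad}\xi_i$ span the $M$-orthogonal complement $H$ of $V$. For every word $h$, the function $X_ih=\langle h,\xi_i\rangle$ is basic. In particular, $X_i\xi_j$ is basic, so $X_i$ maps basic functions to basic functions.

**Step 2: a vanishing criterion.** Let $\Xi$ be a local vector field with values in $V$, such that $\Xi h$ is basic for every word $h$. We claim that $\Xi=0$.

Along an integral curve of $\Xi$, all basic functions are constant, including the components $\Xi q_j$. The curve is therefore a straight line $q+s\Xi(q)$, and every word is affine in $s$ along it. By analyticity, this holds for all real $s$.

Composite words are bounded, so they are constant on the line. By (F), the Taylor coefficients of $M$ are the same at all points of the line. Thus $\partial_vM\equiv0$ for $v=\Xi(q)$. Since $v\in V_q\subset\ker dq_1$, condition (R1) gives $v=0$.

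**Step 3: a product decomposition.** For every word $h$, the function $[X_i,X_j]h$ is basic. Write

$$[X_i,X_j]=\sum_lc_lX_l+\Xi,\qquad\Xi\in V.$$

Applying both sides to $\xi$ shows that the $c_l$ are basic, because the matrix $(X_l\xi_k)$ is basic and invertible. Step 2 then gives $\Xi=0$. By Frobenius' theorem, there are coordinates $(\xi,\zeta)$ on a box with $H=\ker d\zeta$. In these coordinates,

$$\langle h,g\rangle=h_\xi W_1(\xi)g_\xi^T+h_\zeta W_2(\xi,\zeta)g_\zeta^T,\tag{18}$$

where $h_\xi$ and $h_\zeta$ are the rows of partial derivatives.

For a word $h$, the functions $\langle h,\xi_i\rangle$ are basic, so $h_\xi$ is basic. Every word is thus the sum of a function of $\xi$ and a function of $\zeta$.

Fix a word $g$ and an index $i$. Let $\Xi\in V$ have $\zeta$-components $(\partial_{\xi_i}W_2)g_\zeta^T$. For every word $h$, equation (18) gives

$$\Xi h=\partial_{\xi_i}\big(\langle h,g\rangle-h_\xi W_1g_\xi^T\big),$$

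which is basic. Step 2 gives $\Xi=0$. Taking $g=q_1,\dots,q_n$ shows that $W_2$ is independent of $\xi$. The metric $M$ is therefore the product of a metric in $\xi$ and a metric in $\zeta$.

Since the coordinates are words, we can write $q=\Phi(q)+\Psi(q)$, where $\Phi$ depends only on $\xi$, $\Psi$ depends only on $\zeta$, and $\Phi(0)=\Psi(0)=0$. The point with coordinates $(\xi(q),\zeta(\bar q))$ is then $\Phi(q)+\Psi(\bar q)$.

The matrix $P=D\Psi$ is the projector onto $V$ along $H$. With $J=D\xi$,

$$P=I-WJ^T(JWJ^T)^{-1}J.$$

Its entries therefore lie in $\mathbb K$. Also, $e_1^TP=0$.

**Step 4: rationality.** Write

$$M(q)=\sum_{\kappa\in\Sigma}C_\kappa e^{\mathrm i\kappa\cdot q},$$

where the matrices $C_\kappa$ are nonzero and symmetric. The set $\Sigma$ is finite and $\Sigma=-\Sigma$. By (R1), it spans $e_1^\perp$.

The point $\Psi(q)$ has coordinates $(\xi(0),\zeta(q))$. For words $h$ and $g$, equation (18) therefore gives

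$$\langle h,g\rangle\circ\Psi=\text{constant}+dh\,PW\,dg^T\in\mathbb K.$$

By (F), every derivative of $M$, composed with $\Psi$, has entries in $\mathbb K$. Each term $C_\kappa e^{\mathrm i\kappa\cdot q}$ is a linear combination of $M$ and its derivatives. It follows that, for $\kappa\in\Sigma$, the functions

$$R_\kappa=e^{\mathrm i\kappa\cdot\Psi},\qquad\tilde R_\kappa=e^{\mathrm i\kappa\cdot\Phi}=e^{\mathrm i\kappa\cdot q}/R_\kappa$$

agree near the origin with elements of $\mathbb K$. Put

$$S(\bar q,q)=M(\Phi(q)+\Psi(\bar q))=\sum_{\kappa\in\Sigma}C_\kappa R_\kappa(\bar q)\tilde R_\kappa(q).$$

The map $\Phi(q)+\Psi(\bar q)$ has partial derivatives $I-P(q)$ and $P(\bar q)$. Since the metric is a product,

$$(I-P(q))^TS\,(I-P(q))\ \text{ depends only on }q,\tag{19}$$

$$P(\bar q)^TS\,(I-P(q))=0,\tag{20}$$

$$P(\bar q)^TS\,P(\bar q)\ \text{ depends only on }\bar q.\tag{21}$$

These relations hold on an open set. They therefore hold identically as relations between quotients of trigonometric polynomials in $(\bar q,q)$.

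**Step 5: leading terms.** Order frequencies lexicographically, with the first coordinate most significant. The degree of a nonzero trigonometric polynomial is its largest frequency. For a quotient, subtract the degrees and divide the leading coefficients.

The elements of degree at most zero, together with $0$, form a ring. On this ring, let $\operatorname{ev}$ be the leading coefficient for elements of degree zero, and $0$ otherwise. It is a ring homomorphism to $\mathbb C$. For nonzero $R\in\mathbb K$, the quotient $\partial_jR/(\mathrm iR)$ lies in this ring, and its value under $\operatorname{ev}$ is $(\deg R)_j$.

We have $\kappa^TP=dR_\kappa/(\mathrm iR_\kappa)$ and $e_1^TP=0$. Since $\Sigma\cup\{e_1\}$ spans $\mathbb R^n$, the matrix $\Pi=\operatorname{ev}P$ is defined and real. It satisfies

$$e_1^T\Pi=0,\qquad\operatorname{tr}\Pi=\dim V>0,\qquad\deg R_\kappa=\Pi^T\kappa,\qquad\deg\tilde R_\kappa=(I-\Pi)^T\kappa.$$

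Let $m$ be the least index with $\Pi e_m\ne0$. The vector $\Pi e_m$ lies in $e_1^\perp$, so it has positive inner product with some element of $\Sigma$.

Use the same definitions for functions of $(\bar q,q)$, with the variables $\bar q$ first. The products $R_\kappa(\bar q)\tilde R_\kappa(q)$ have the pairwise distinct degrees $(\Pi^T\kappa,(I-\Pi)^T\kappa)$. Fix the $\kappa$ for which this degree is largest, and call its product $\Lambda$. Then $\operatorname{ev}(S/\Lambda)=C_\kappa$. The first $m-1$ entries of all these degrees vanish, so maximality gives

$$\kappa\cdot\Pi e_m>0.\tag{22}$$

By (22), $\Lambda$ has larger degree than any nonzero element that depends on $q$ alone. Dividing (19) and (20) by $\Lambda$ and applying $\operatorname{ev}$ yields

$$(I-\Pi)^TC_\kappa(I-\Pi)=0,\qquad\Pi^TC_\kappa(I-\Pi)=0.$$

Thus $C_\kappa=C_\kappa\Pi$, and symmetry gives $\Pi^TC_\kappa\Pi=C_\kappa\ne0$.

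It follows that some entry of the matrix in (21) has the same degree as $\Lambda$. That entry depends only on $\bar q$, so $(I-\Pi)^T\kappa=0$. By (22),

$$\kappa_m=\kappa\cdot\Pi e_m\ne0.$$

Property (M2) now gives $(C_\kappa)_{jk}=0$ for $j,k\ge m$. For $j<m$, we have $C_\kappa e_j=C_\kappa\Pi e_j=0$. By symmetry, $C_\kappa=0$. This contradiction proves the lemma. ∎

**Remark 6:** *Property (M1) cannot be weakened to analyticity and periodicity. With $\chi=q_2+\sin q_3$, the kinetic form*

$$(2+\cos\chi)\dot q_1^2+\dot\chi^2+(2-\cos^2q_3)\dot q_3^2$$

*satisfies (M2), (R1) and (R2). The variables $(q_1,\chi)$ obey closed equations driven by $\tau_1$ and $\tau_2$, so the base encoder cannot determine $q_3$.*

### B.3. Recovery of the State

We now prove Proposition 1. Words are regarded as formal expressions in the coordinates $x_j$, and can be evaluated for either $N$ or $\bar N$.

**The base words agree.** Write the undisturbed system (7) in first-order form, with drift $Z$ and input fields $B_1,\dots,B_n$. Apply constant inputs $u^1,\dots,u^k$ for times $s_1,\dots,s_k$. Differentiating the final output once in each $s_i$ at zero gives

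$$\Big(Z+\sum_ju^1_jB_j\Big)\cdots\Big(Z+\sum_ju^k_jB_j\Big)x_1$$

at the initial state. By hypothesis, the difference of these values for $z$ and $\bar z$ is independent of $u^1,\dots,u^k$. Hence every iterated derivative of $x_1$ along these fields that contains some $B_j$ has the same value at $z$ and $\bar z$.

For a function $h(x)$, let $h^\uparrow=\sum_j(\partial_jh)\,\partial/\partial p_j$, where $p=Nx'$. The drift is the Hamiltonian field of $\frac12p^TWp$, with $W=N^{-1}$. Direct differentiation gives the standard identities (compare [15, 16])

$$x_j^\uparrow=B_j,\qquad[h^\uparrow,[Z,g^\uparrow]]=\langle h,g\rangle^\uparrow,\qquad h^\uparrow Zg=\langle h,g\rangle.$$

By induction, each composite base word $g$ is a linear combination of iterated derivatives of $x_1$, each of which contains some $B_j$. The coefficients do not depend on the inertia matrix. Therefore $g$ and $Zg$ have the same values at $z$ and $\bar z$.

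**The matrices agree.** By Lemma 5, choose $g_1=x_1$ and composite base words $g_2,\dots,g_n$ whose Jacobian $J$, computed for $N$, is invertible at zero. The matrices

$$A=JW,\qquad\tilde A=JWJ^T$$

have entries $\langle x_j,g_i\rangle$ and $\langle g_j,g_i\rangle$, which are composite base words. Thus $A(0)$ is the same for both models and is invertible. For either model, the inertia matrix equals $A^{-1}\tilde AA^{-T}$ near zero.

Repeated use of (17) expresses every derivative of that matrix as a polynomial in composite base words and $1/\det A$. The polynomial is the same for both models. Hence $N$ and $\bar N$ have the same Taylor series at zero, and $N=\bar N$.

**The velocities agree.** Equality of $Zg_i$ gives $dg_i(v-\bar v)=0$ for $i\ge2$. These $n-1$ independent differentials annihilate $e_1$, so $v-\bar v\in\mathbb Re_1$.

The hypothesis of the proposition persists along the two motions $x,\bar x$ under any common input, on the remaining time interval. The argument so far used only arbitrarily short intervals. Therefore $x'-\bar x'=\chi(s)e_1$ and $x-\bar x\in\mathbb Re_1$ for $s<1$.

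The two base momenta have the same derivative, so $\chi N_{11}(x)$ is constant. Subtracting the equations of motion gives

$$\chi'e_1+\chi\,\Gamma_x(e_1,2x'-\chi e_1)=0.$$

Suppose that $\chi(0)\ne0$. Then $\chi$ is nonzero and is determined by $x$. By full actuation, $(x,x')$ can take any value at $s=1/2$. Hence $\Gamma_x(e_1,\cdot)$ has range in $\mathbb Re_1$ for every $x$.

By (2) and $\partial_1N=0$, this operator is skew-adjoint with respect to $N(x)$, so its rank is even. It must therefore vanish, which contradicts (R2). Thus $\chi(0)=0$ and $z=\bar z$. ∎
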